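# On the asymptotic distribution of largest claims reinsurance treaties when the claim number depends on the claim sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider identically distributed multivariate claim sizes whose margins lie in max-domains of attraction and whose normalised upper order statistics converge. Suppose that the claim number $N(t)$, divided by $t$, has a positive limit in distribution. Hashorva (2006) found the limit law of the largest claims up to time $t$ when $N$ is independent of the claims. We replace independence by a compactness condition and a tail condition; the latter is automatic for iid, strongly mixing or stationary ergodic claims. For strongly mixing claims, a zero entropy condition yields the same limit outside a set of times of logarithmic density zero. For iid claims, compactness and zero entropy are each necessary and sufficient for the corresponding conclusion to hold under all couplings through a given common factor. They are already necessary for any single non-zero linear treaty.

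**Key Words:** Largest claims reinsurance, ECOMOR, random sample size, extreme value theory, coupling, entropy.

*MSC index*: 60G70 (Primary), 60F05, 62P05, 37A35 (Secondary)

## 1 Introduction

Consider a portfolio with $d$ lines of business, in which the $n$th accident causes the claim vector $X_n=(X_{n1},\dots,X_{nd})$. The $X_n$ have a common distribution function $F$ and may be dependent. The number $N(t)$ of accidents in $[0,t]$ is a non-decreasing, right-continuous process. Fix $m\ge1$ and let $M_n$ be the $m\times d$ matrix whose entry $M_n(j,i)$ is the $j$th largest of $X_{1i},\dots,X_{ni}$, with $M_n=0$ for $n<m$. A linear treaty on line $i$ pays
$$S_i(t)=\sum_{j=1}^m k_{ji}M_{N(t)}(j,i).$$
The weights $(1,\dots,1)$ give the Largest Claims treaty, and $(1,\dots,1,-(m-1))$ give the ECOMOR treaty.

The limit law of these payments is known in two main settings. In the first, $N(t)/t$ converges in distribution and $N$ is independent of the claims. This goes back to Berman (1962); see Korolev (1994) for general independent indices. Proposition 2.1 of Hashorva (2006), our starting point, treats bivariate upper order statistics of dependent claims in this setting.

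In the second setting the dependence between $N$ and the claims is unrestricted, but $N(t)/t$ converges in probability. See Barndorff-Nielsen (1964) and Durrett and Resnick (1977), Freitas et al. (2012) for stationary sequences, and Basrak and Špoljarić (2015) and Basrak et al. (2022) for renewal and cluster arrivals. Aldous (1978) characterises the *sequences* whose limit laws survive all such indices; see also Berti et al. (2012). Silvestrov and Teugels (1998) also allow general dependence, taking the joint convergence of the index and the extremal process as a hypothesis.

In this article we keep convergence in distribution, assume no joint convergence, and determine for which *claim numbers* independence can be dropped. Hashorva's proposition is a special case of our Proposition 2.1. For iid claims in a max-domain of attraction and a given law of $N$, our results include the following.

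* Hashorva's limit holds under every coupling of $N$ with the claims if and only if $N(t)/t$ is relatively compact in probability as $t\to\infty$.
* It holds under every coupling, outside a set of times of logarithmic density zero, if and only if $N(t)/t$ has zero entropy along geometric progressions of times.

The sufficiency in the first statement follows from the classical theorem by passing to subsequences. The main contributions are the entropy criterion, the two converses, and a formulation that covers both classical settings. Our use of tail and invariant $\sigma$-fields follows the theory of Rényi mixing (Eagleson (1976), Aldous and Eagleson (1978)). The entropy criterion was suggested by the disjointness of iid and deterministic processes (Furstenberg (1967)) and by the Kamae–Weiss theorem on subsequences of normal sequences (Kamae (1973)).

Section 2 contains the results on order statistics, and Section 3 the application to treaties, with examples. All proofs are in Section 4.

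## 2 Joint limiting distribution of upper order statistics with a dependent index

We assume that the margins of $F$ satisfy, with measurable $a_i>0$ and $b_i$,
$$\lim_{t\to\infty}F_i^t(a_i(t)x+b_i(t))=H_i(x),\qquad x\in\mathbb R,\ i\le d,\tag{1}$$
where $H_i$ is the unit Fréchet law $\Phi_{\alpha_i}$, the unit Weibull law $\Psi_{\alpha_i}$ or the Gumbel law $\Lambda$. Define the matrices $T_t(y)$ by
$$T_t(y)(j,i)=\frac{M_{\lfloor ty\rfloor}(j,i)-b_i(t)}{a_i(t)}.$$
As in Hashorva (2006), we further assume that
$$T_n(1)\xrightarrow{d}\mathcal X,\qquad n\to\infty,\tag{2}$$
for some random matrix $\mathcal X$, and that
$$Z_t:=N(t)/t\xrightarrow{d}Z,\qquad t\to\infty,\qquad P\{0<Z<\infty\}=1.\tag{3}$$
For iid claims, (1) and (2) hold when $F$ is in a multivariate max-domain of attraction.

Let $R_y$ transform each entry $x$ of column $i$ into $y^{1/\alpha_i}x$, $y^{-1/\alpha_i}x$ or $x+\ln y$, according to the three cases of (1). The matrix $T_t(Z_t)$ holds the normalised largest claims observed up to time $t$. The relation under study is
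$$\bigl(Z_t,T_t(Z_t)\bigr)\xrightarrow{d}(Z,R_Z\mathcal X),\qquad t\to\infty,\tag{4}$$
where on the right $Z$ and $\mathcal X$ are always taken independent. A limit relation holds *in logarithmic density* if it holds as $t\to\infty$ outside a Borel set $L$ with $\int_{L\cap[1,r]}dt/t=o(\ln r)$.

Call a random element $W$ a *common factor* if $N$ and $(M_n)_{n\ge1}$ are conditionally independent given $W$. This does not restrict the model, since $W=N$ and $W=(M_n)_{n\ge1}$ are always common factors. Put
$$\mathcal D=\{z>0:P\{Z=z\}=0\},\qquad p_t(z)=P\{Z_t\le z\mid W\}.$$
Write $\mathrm{Ent}$ for Shannon entropy. For a random vector $p$ in $[0,1]^n$, its $\varepsilon$-entropy $\mathrm{Ent}_\varepsilon(p)$ is the infimum of $\mathrm{Ent}(q)$ over all measurable functions $q$ of $p$ that take finitely many values in $[0,1]^n$ and satisfy $\sum_kE|p_k-q_k|\le\varepsilon n$. We use three conditions, each required for all $z\in\mathcal D$.

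**(C)** Every sequence $t_k\to\infty$ has a subsequence along which $p_{t_k}(z)$ converges in probability.

**(E)** For all $\varepsilon>0$ and all progressions $t_k=s\theta^k$ with $s>0$, $\theta>1$,
$$\mathrm{Ent}_\varepsilon\bigl(p_{t_1}(z),\dots,p_{t_n}(z)\bigr)=o(n).$$

**(T)** $P\{Z_t\le z,\,B\}\to P\{Z\le z\}P\{B\}$ for every tail event $B$ of $(X_n)$. For stationary claims this is required only for shift-invariant events $B$.

By (3), condition (T) is automatic for iid, strongly mixing or stationary ergodic claims. Strong mixing means $\alpha$-mixing; we need neither a rate nor stationarity.

**Proposition 2.1.** *Assume (1)–(3), and let $W$ be a common factor.*

*(a) If (C) and (T) hold, then (4) holds.*

*(b) If (E) holds and the claims are strongly mixing, then (4) holds in logarithmic density.*

**Remarks:** (i) If $N$ is independent of the claims, take $W$ constant. Then (C) and (T) hold trivially, and we recover Proposition 2.1 of Hashorva (2006).

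(ii) For $W=N$ we have $p_t(z)=\mathbf 1\{Z_t\le z\}$. By a diagonal argument, (C) then says that every sequence $t_k\to\infty$ has a subsequence along which $Z_{t_k}$ converges in probability. By Fano's inequality, (E) says that
$$\mathrm{Ent}\bigl(\mathbf 1\{Z_{t_1}\le z\},\dots,\mathbf 1\{Z_{t_n}\le z\}\bigr)=o(n).$$
In particular, (E) holds if $Z_{\theta t}-Z_t\to0$ in probability for each $\theta>1$, because consecutive indicators then agree with probability tending to one.

(iii) Condition (T) cannot be omitted. Let $X_n=\Theta+E_n$ with iid unit exponentials $E_n$ and an independent fair coin $\Theta\in\{0,1\}$, and let $N(t)=\lfloor(1+\Theta)t\rfloor$. Then (1)–(3) hold, and (C) holds with $W=N$. The limit of the maximum has a larger variance than (4) predicts.

For the converse, fix $F$ and the joint law of a pair $(W,N)$. An *admissible model* consists of this pair together with iid claims with distribution function $F$ that are conditionally independent of $N$ given $W$. For constant $W$ only the independent coupling is admissible, while for $W=N$ every coupling is.

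**Proposition 2.2.** *Suppose that iid claims with distribution function $F$ satisfy (1) and (2), and that $N$ satisfies (3).*

*(a) Relation (4) holds in every admissible model if and only if (C) holds.*

*(b) Relation (4) holds in logarithmic density in every admissible model if and only if (E) holds.*

For self-similar claim numbers, entropy also decides whether a different limit law can occur.

**Proposition 2.3.** *Let $d=1$ and let $F$ satisfy (1). Let $N(t)=\lfloor A(t)\rfloor$, where $(A(t))_{t>0}$ is positive, non-decreasing and right-continuous, and $A(s\,\cdot)\stackrel d=sA(\cdot)$ for all $s>0$. Then (3) holds with $Z\stackrel d=A(1)$, and the following are equivalent.*

*(a) Whenever $N$ is coupled with iid claims with distribution function $F$ so that $T_t(Z_t)$ has a limit law as $t\to\infty$, this is the law of $R_Z\mathcal X$.*

*(b) For all $\theta>1$ and $z\in\mathcal D$, the stationary sequence $(\mathbf 1\{A(\theta^k)\le z\theta^k\})_{k\in\mathbb Z}$ has entropy rate zero.*

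In the language of ergodic theory, (b) says that the stationary process $(e^{-r}A(e^r))_{r\in\mathbb R}$ has zero Kolmogorov–Sinai entropy.

## 3 Joint asymptotic distribution of the treaties

With $c_i=\sum_jk_{ji}$, the counterpart of (4) for the treaties is
$$\left(\frac{S_i(t)-c_ib_i(t)}{a_i(t)}\right)_{i\le d}\xrightarrow{d}\left(\sum_{j=1}^mk_{ji}\,(R_Z\mathcal X)(j,i)\right)_{i\le d}.\tag{5}$$

**Proposition 3.1.** *(a) Relation (5) holds under the assumptions of Proposition 2.1(a). It holds in logarithmic density under those of Proposition 2.1(b).*

*(b) In the setting of Proposition 2.2, fix $i$ with $(k_{1i},\dots,k_{mi})\ne0$. The $i$th component of (5) holds in every admissible model if and only if (C) holds. It holds in logarithmic density in every admissible model if and only if (E) holds.*

**Remark:** For the ECOMOR treaty in the Gumbel case, $Z$ cancels from the limit. By part (b), this treaty nevertheless needs exactly the same conditions on $N$ as the whole matrix of order statistics.

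In the following examples the claims are iid and satisfy (1) and (2). In the first two, $W=N$ and $N(t)=\lfloor\int_0^t\lambda(u)\,du\rfloor$.

**Example 1.** (Oscillating intensity.) Let $\lambda(u)=2+\sin(\ln u+\Theta)$, with $\Theta$ uniform on $[0,2\pi]$. Then
$$Z_t=2+2^{-1/2}\sin(\ln t+\Theta-\pi/4)+O(1/t).$$
This does not converge in probability, but (3) and (C) hold. Hence (5) holds however $\Theta$ depends on the claims.

**Example 2.** (Regime switching.) Let $(\zeta(r))_{r\in\mathbb R}$ be a stationary irreducible Markov chain on $\{1,2\}$.

If $\lambda(u)=\zeta(\ln\ln(u+e))$, then $Z_t-\zeta(\ln\ln t)\to0$ in probability. So (C) fails, while (E) holds by Remark (ii). For non-zero weights, some coupling destroys (5), but no coupling can produce a different limit law.

If $\lambda(u)=\zeta(\ln u)$, then $A(t)=\int_0^t\lambda(u)\,du$ is self-similar and $A(1)$ is non-degenerate. A stationary binary sequence of entropy rate zero is measurable with respect to its remote past, and the remote past of $\zeta$ is trivial. Thus Proposition 2.3(b) fails, and for $d=1$ some coupling gives the order statistics a different limit law.

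**Example 3.** (Business volume driven by the surplus.) Suppose that $0<\mathrm{Var}\,X_{11}<\infty$, and let
$$N(t)=\lfloor t\rfloor+\#\Bigl\{n\le t:\sum_{k\le n}(EX_{11}-X_{k1})>0\Bigr\}.$$
Here $N$ is a function of the claims, and $Z-1$ has the arcsine law. We show in Section 4 that (C) holds for $W=(M_n)_{n\ge1}$, so (5) holds. This is a form of the familiar asymptotic independence of sums and extremes, and it illustrates the freedom in choosing $W$.

## 4 Proofs

Inequalities between matrices are entrywise, and $\|\cdot\|$ is the maximum norm. By (1) and convergence of types,
$$\frac{a_i(ty)x+b_i(ty)-b_i(t)}{a_i(t)}\to R_yx\tag{6}$$
locally uniformly in $y>0$ and $x\in\mathbb R$, where $R_y$ acts as on column $i$. Hence (2) gives $T_t(y)\xrightarrow{d}R_y\mathcal X$ for each $y>0$.

For $J\subset\mathbb N$, let $T_t^J(y)$ be computed like $T_t(y)$ from the claims with indices in $\{1,\dots,\lfloor ty\rfloor\}\setminus J$.

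**Lemma 4.1.** *Assume (1) and (2). For $u,\eta>0$ there is $\rho>0$ such that, for all large $t$ and all non-random $J$ with $|J|\le\rho t$,*
$$P\Bigl\{\sup_{y\ge u}\|T_t(y)-T_t^J(y)\|>\eta\Bigr\}\le\eta.$$

**Proof.** We treat one column $i$ and take $\rho\le u/2$. Let $H_i(x)>0$. By (1), the probability that some normalised claim with index in $J$ exceeds $x$ is at most $\rho(1-\ln H_i(x))$ for large $t$. Outside this event, deleting $J$ changes no entry that exceeds $x$.

In the Gumbel and Weibull cases, $H_i>0$ everywhere. Choose $x$ so that $\limsup_tP\{T_t(u)(m,i)\le x\}$ is small, and then choose $\rho$ small. With high probability all entries exceed $x$ for all $y\ge u$, and none changes.

In the Fréchet case take $x=\eta/2$. Since $a_i(t)\to\infty$ and $b_i(t)/a_i(t)\to0$, we have $F_i(b_i(t)-a_i(t)\eta/2)\to0$. By Markov's inequality, with probability tending to one uniformly in $J$, at least half of the undeleted normalised claims with index at most $ut$ exceed $-\eta/2$. Any entry that changes then lies in $[-\eta/2,\eta/2]$ both before and after the deletion. $\Box$

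Fix a countable dense set $\mathcal D_0\subset\mathcal D$. Fix also a countable dense set $\mathcal E\subset\mathbb R$ containing no atom of an entry of $R_Z\mathcal X$ or of $R_y\mathcal X$, $y\in\mathcal D_0$. For $y,z\in\mathcal D_0$ and $x\in\mathcal E^{m\times d}$, put
$$G_t=\mathbf 1\{T_t(y)\le x\},\qquad \gamma_t=\gamma_t(x,y,z)=\mathrm{Cov}\bigl(\mathbf 1\{Z_t\le z\},G_t\bigr).$$
Define $G_t^J$ in the same way from $T_t^J(y)$. By Lemma 4.1 and the choice of $\mathcal E$,
$$\lim_{\rho\downarrow0}\limsup_{t\to\infty}\sup_{|J|\le\rho t}P\{G_t\ne G_t^J\}=0.\tag{7}$$

**Lemma 4.2.** *Assume (1)–(3). If all the $\gamma_t(x,y,z)$ tend to zero along a sequence $t\to\infty$, then (4) holds along it.*

**Proof.** Take $z_0<\dots<z_r=z$ in $\mathcal D_0$ and put $I_l=(z_{l-1},z_l]$. For $tz_0\ge m$, monotonicity gives
$$\sum_lP\{Z_t\in I_l,\,T_t(z_l)\le x\}\le P\{Z_t\le z,\,T_t(Z_t)\le x\}\le P\{Z_t\le z_0\}+\sum_lP\{Z_t\in I_l,\,T_t(z_{l-1})\le x\}.$$
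By assumption, $P\{Z_t\in I_l,T_t(y)\le x\}\to P\{Z\in I_l\}P\{R_y\mathcal X\le x\}$ for $y\in\mathcal D_0$. As $z_0$ and the mesh tend to zero, the limits of both bounds tend to $P\{Z\le z,R_Z\mathcal X\le x\}$. So the distribution functions converge on a dense set. $\Box$

**Proof of Proposition 2.1:** Conditional independence gives, for each bounded function $G$ of $(M_n)_{n\ge1}$,
$$\mathrm{Cov}(\mathbf 1\{Z_t\le z\},G)=\mathrm{Cov}(p_t(z),G).\tag{8}$$

(a) Every sequence $t\to\infty$ has a subsequence along which $p_t(z)\to p$ strongly in $L^2$ and $G_t\to G$ weakly in $L^2$. Closed subspaces are weakly closed, so $G$ is a function of $(M_n)$; also $0\le G\le1$. Using (8) twice, we obtain along this subsequence
$$\lim\gamma_t=\mathrm{Cov}(p,G)=\lim\mathrm{Cov}(\mathbf 1\{Z_t\le z\},G).\tag{9}$$
By (7), $G$ is also the weak limit of $G_t^{\{1,\dots,k\}}$ for every $k$. Hence $G$ is tail measurable up to null sets.

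Suppose that the claims are stationary. Both $T_t(y)$ and its shift arise from $T_t(y+1/t)$ by deleting one claim. By Lemma 4.1, the difference between $G_t$ and its shift tends to zero in $L^2$. The shift is an isometry, so $G$ is invariant.

In either case (T) shows that the last limit in (9) is zero. Thus $\gamma_t\to0$, and Lemma 4.2 applies.

(b) Fix $\varepsilon>0$. By (7) there is $\rho\in(0,y)$ such that, for large $t$, deleting the indices up to $\rho t$ changes $G_t$ with probability at most $\varepsilon$. Put $\theta=2y/\rho$, fix $s>0$, and let $t_k=s\theta^k$. Let $G_k'$ be $G_{t_k}$ after this deletion.

The variable $G_k'$ involves only indices above $\rho t_k$, while $G_1',\dots,G_{k-1}'$ involve only indices up to $\rho t_k/2$. Strong mixing therefore gives
$$E\bigl|E[G_k'\mid G_1',\dots,G_{k-1}']-EG_k'\bigr|\to0.$$
The binary entropy function is uniformly continuous, so the chain rule yields
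$$\sum_{k\le n}\mathrm{Ent}(G_k')=\mathrm{Ent}(G_1',\dots,G_n')+o(n).$$
By (E) there are vectors $q=q^{(n)}$ with $\mathrm{Ent}(q)=o(n)$ and $\sum_{k\le n}E|p_{t_k}(z)-q_k|\le\varepsilon n$. Write $I$ for mutual information. By subadditivity of conditional entropy,
$$\sum_{k\le n}I(G_k';q)\le I(G_1',\dots,G_n';q)+o(n)\le\mathrm{Ent}(q)+o(n)=o(n).$$
Pinsker's inequality gives $|\mathrm{Cov}(q_k,G_k')|\le\sqrt{I(G_k';q)/2}$. Moreover, by (8),
$$|\gamma_{t_k}|\le|\mathrm{Cov}(q_k,G_k')|+E|p_{t_k}(z)-q_k|+P\{G_{t_k}\ne G_k'\}.$$
Hence $\limsup_nn^{-1}\sum_{k\le n}|\gamma_{s\theta^k}|\le2\varepsilon$ for every $s$. Integrate over $s\in[1,\theta]$ against $ds/(s\ln\theta)$ and apply Fatou's lemma. As $\varepsilon$ is arbitrary,
$$\int_1^r|\gamma_t|\,\frac{dt}t=o(\ln r).$$
Enumerate the triples $(x,y,z)$ by $l\ge1$. The same estimate holds for $\sum_l2^{-l}|\gamma_t^{(l)}|$. By the Koopman–von Neumann lemma in the variable $\ln t$, this sum tends to zero in logarithmic density. Lemma 4.2 completes the proof. $\Box$

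The converse statements rest on the following coupling, which is a Riesz product.

**Lemma 4.3.** *Let $\xi_k$, for $k\in\mathbb N$ or $k\in\mathbb Z$, be $W$-measurable martingale differences with $|\xi_k|\le1$. Let $\nu_k$ be probability measures, and let $\psi_k$ be measurable functions with $|\psi_k|\le1$ and $\int\psi_k\,d\nu_k=0$. Given $W$, draw $Y_k$ independently from the laws $(1+\xi_k\psi_k)\nu_k$. Then, unconditionally, the $Y_k$ are independent with laws $\nu_k$.*

**Proof.** A non-empty product of distinct $\xi_k$ has mean zero. So every finite-dimensional density $E\prod_k(1+\xi_k\psi_k(y_k))$ equals one. $\Box$

We also use the standard Poisson representation of iid extremes. Let $\Pi$ be a unit-rate Poisson process on $(0,\infty)^2$. Let $V_1(y)<V_2(y)<\cdots$ be the heights of its points with abscissa at most $y$. Put
$$g(v)=H_1^{-1}(e^{-v}),\qquad T(y)=\bigl(g(V_j(y))\bigr)_{j\le m}.$$
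If $E_n$ is the lowest height above $(n-1,n]$ and $F_1^-$ is the generalised inverse of $F_1$, then
$$X_{n1}=F_1^-(e^{-E_n}),\qquad n\ge1,\tag{10}$$
are iid with distribution function $F_1$. By (1), $g_t(v):=(F_1^-(e^{-v/t})-b_1(t))/a_1(t)\to g(v)$.

Let $\Pi_t$ be the image of $\Pi$ under $(u,v)\mapsto(u/t,tv)$; it has the same law as $\Pi$. For the claims (10), the first column of $T_t(y)$ equals $\tau_t(\Pi_t,y)$. Here $\tau_t$ takes the lowest height in each of the first $\lfloor ty\rfloor$ vertical strips of width $1/t$, keeps the $m$ smallest of these, and applies $g_t$. Bounded rectangles contain finitely many points, with distinct abscissae. Hence, almost surely,
$$\tau_t(\Pi,y_t)\to T(y)\quad\text{whenever $y_t\to y>0$ and no point of $\Pi$ has abscissa $y$.}\tag{11}$$

Until the end of the proof of Proposition 3.1 we work in the setting of Proposition 2.2. We take $i=1$ and fix weights $k_j=k_{j1}$, not all zero. Put
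$$f(x)=\frac1\pi\arctan\sum_jk_jx(j,1),\qquad \Gamma(y)=f(T(y)).$$
Thus $f$ is Lipschitz and $|f|\le1/2$.

**Lemma 4.4.** *Let $\mu$ be the law of $Z$. The functions $\mathrm{Cov}(\Gamma(y),\Gamma(\cdot))$, $y>0$, span a dense subspace of $L^1(\mu)$.*

**Proof.** Let $w\in L^\infty(\mu)$ annihilate them all. By the Hahn–Banach theorem it suffices to show that $w=0$.

The variable $Q(\Pi)=\int\Gamma(y)w(y)\mu(dy)$ is uncorrelated with every $\Gamma(y)$, hence with itself. So it is almost surely constant. By the Mecke formula, $Q(\Pi+\delta_{(u,v)})=Q(\Pi)$ almost surely, for almost all $(u,v)$.

Adding the point $(u,v)$ leaves $\Gamma(y)$ unchanged for $y<u$. For $y\ge u$ it gives a value $\Gamma^v(y)$ that does not depend on $u$. Thus, for almost all $(\Pi,v)$,
$$\int_{[u,\infty)}\bigl(\Gamma^v(y)-\Gamma(y)\bigr)w(y)\,\mu(dy)=0$$
for almost all $u$, and then for all $u$ by left-continuity. It follows that $(\Gamma^v(y)-\Gamma(y))w(y)=0$ for almost all $(\Pi,v,y)$.

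Let $j$ be the first index with $k_j\ne0$, and put $V_0=0$. On the interval $(V_{j-1}(y),V_j(y))$, the function $v\mapsto\Gamma^v(y)$ has the form $\pi^{-1}\arctan(k_jg(v)+\text{const})$. It is strictly monotone there, so it equals $\Gamma(y)$ at most once. By Fubini's theorem, $w=0$ $\mu$-almost everywhere. $\Box$

**Lemma 4.5.** *Let $z\in\mathcal D$ and $c>0$. There are $\theta_0\ge4$, $\sigma\in(1,2]$ and $c'>0$ with the following property. Suppose that $t_{k+1}\ge\theta_0t_k>0$ for all $k\ge1$, and that $\xi_k$ are $W$-measurable martingale differences with*
$$|\xi_k|\le1,\qquad E[\xi_k\,p_{t_k}(z)]\ge c.$$
*Then there is an admissible model in which, for all large $k$,*
$$Ef(T_t(Z_t))\ge Ef(R_Z\mathcal X)+c',\qquad t\in[t_k,\sigma t_k].$$

**Proof.** Write $U_t=f(T_t(Z_t))$. Let $E_0$ denote expectation in the model where the claims are independent of $(W,N)$. Proposition 2.1(a), with a constant common factor, gives $E_0U_t\to Ef(R_Z\mathcal X)$.

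*Step 1: the perturbation.* By Lemma 4.4 there is a finite sum
$$\kappa(y)=\sum_r\beta_r\mathrm{Cov}(\Gamma(y_r),\Gamma(y))\quad\text{with}\quad E|\kappa(Z)-\mathbf 1\{Z\le z\}|<c/2.$$
Put $B=1+\sum_r|\beta_r|$ and $\eta=c/(20B)$, and define
$$\Psi_t=\frac1B\sum_r\beta_r\bigl[f(T_t(y_r))-Ef(T_t(y_r))\bigr],\qquad\kappa_t(y)=B\,E[\Psi_tf(T_t(y))].$$
Then $|\Psi_t|\le1$. By (11), $\kappa_t(y_t)\to\kappa(y)$ whenever $y_t\to y>0$. The extended continuous mapping theorem gives $E|\kappa_t(Z_t)-\mathbf 1\{Z_t\le z\}|\le c/2$ for large $t$. Since $E[\xi_k\mathbf 1\{Z_{t_k}\le z\}]\ge c$, we obtain for large $k$
$$E_0[\xi_k\Psi_{t_k}U_{t_k}]=B^{-1}E[\xi_k\kappa_{t_k}(Z_{t_k})]\ge10\eta.\tag{12}$$

*Step 2: nearby times.* If $t\le t'\le\sigma t$ and $N(t)\ge m$, then
$$T_t(Z_t)\le T_t(N(t')/t)\le T_t(N(\sigma t)/t).$$
In the independent model the outer terms converge in law to $R_Z\mathcal X$ and $R_{\sigma Z}\mathcal X$. As they are ordered, the $L^1$ distance between the arctangents of corresponding entries is a difference of expectations. Its limit in $t$ vanishes as $\sigma\downarrow1$. By (6), $T_{t'}(Z_{t'})$ is the image of the middle term under an affine map that is uniformly close to the identity for large $t$ and $\sigma$ near 1. By tightness we can therefore fix $\sigma\in(1,2]$ such that, for large $t$,
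$$E_0|U_{t'}-U_t|\le\eta,\qquad t'\in[t,\sigma t].\tag{13}$$

*Step 3: localisation.* For $K\ge\max(2,\max_ry_r)$, let $J=\{n:n\le t/K\}$. Define $\Psi_t^*$ like $\Psi_t$, with $T_t^J$ in place of $T_t$ in both terms, and put
$$U_{t,t'}^*=\mathbf 1\{N(t')\le Kt\}\,f\bigl(T_{t'}^J(Z_{t'})\bigr).$$
Apart from $N$, these variables involve only the claims with indices in $(t/K,Kt]$. By Lemma 4.1 and (3), we can fix $K$ so large that, for large $t$,
$$E|\Psi_t^*-\Psi_t|\le\eta,\qquad E|U_{t,t'}^*-U_{t'}|\le\eta,\qquad t'\in[t,2t].\tag{14}$$
Because of the supremum in Lemma 4.1, these bounds hold uniformly over all admissible models. Put $\theta_0=K^2$.

*Step 4: the coupling.* The blocks $(t_k/K,Kt_k]$ are disjoint. Draw their claims as in Lemma 4.3, with $\nu_k$ the iid law of block $k$ and $\psi_k=\Psi_{t_k}^*$, conditionally independently of $N$ given $W$. Draw all other claims independently from $F$. This model is admissible.

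The law of $(W,N,\text{block }k)$ has density $1+\xi_k\Psi_{t_k}^*$ with respect to its law in the independent model. So, for $t\in[t_k,\sigma t_k]$,
$$EU_{t_k,t}^*=E_0U_{t_k,t}^*+E_0[\xi_k\Psi_{t_k}^*U_{t_k,t}^*].$$
Applying (14) four times and (13) once, and then (12), we get for large $k$
$$EU_t\ge E_0U_t+E_0[\xi_k\Psi_{t_k}U_{t_k}]-5\eta\ge E_0U_t+5\eta.$$
The lemma follows with $c'=4\eta$. $\Box$

**Proof of Propositions 2.2 and 3.1:** All sufficiency statements follow from Proposition 2.1 and the continuous mapping theorem. Since $f(T_t(Z_t))$ is a bounded continuous function of the normalised treaty, necessity follows once we supply suitable martingale differences for Lemma 4.5.

*Suppose that (C) fails.* Then there are $z\in\mathcal D$, $c>0$ and $s_n\to\infty$ such that the variables $p_{s_n}(z)$ have mutual $L^2$ distances at least $3\sqrt c$.

For a finite $\sigma$-field $\mathcal R$, their conditional expectations lie in a compact subset of $L^2$. Hence
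$$\|p_{s_n}(z)-E[p_{s_n}(z)\mid\mathcal R]\|_2^2>c$$
for all large $n$; otherwise two of the variables would be less than $3\sqrt c$ apart.

Start with the trivial $\sigma$-field $\mathcal R_0$ and $t_0=1$. Given $\mathcal R_{k-1}$, choose $t_k\ge\theta_0t_{k-1}$ among the $s_n$ satisfying this inequality for $\mathcal R=\mathcal R_{k-1}$. Then choose a finite $\sigma$-field $\mathcal R_k$, with $\mathcal R_{k-1}\subset\mathcal R_k\subset\sigma(W)$, so fine that
$$\xi_k=E[p_{t_k}(z)\mid\mathcal R_k]-E[p_{t_k}(z)\mid\mathcal R_{k-1}]\tag{15}$$
satisfies $E\xi_k^2\ge c$. We have $|\xi_k|\le1$ and $E[\xi_kp_{t_k}(z)]=E\xi_k^2$. By Lemma 4.5, the limit relation for the treaty fails in some admissible model.

*Suppose that (E) fails* for some $z$, $\varepsilon$ and $t_k=s\theta^k$. Write $p_k=p_{t_k}(z)$. For every $x$, the average of $\mathrm{dist}(x,o+\varepsilon\mathbb Z)^{-1/2}$ over $o\in[0,\varepsilon]$ equals $\sqrt{8/\varepsilon}$. So there are grids $o_k+\varepsilon\mathbb Z$ whose distance functions $d_k$ satisfy
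$$E\,d_k(p_k)^{-1/2}\le\sqrt{8/\varepsilon}.$$
Let $C_k$ be the open cell of the $k$th grid that contains $p_k$; it has at most $2+1/\varepsilon$ possible values. Put $\mathcal R_k=\sigma(C_1,\dots,C_k)$ and $q_k=E[p_k\mid\mathcal R_k]$, and define $\xi_k$ by (15).

Since $q_k\in C_k$, we have $|p_k-q_k|\le\varepsilon$. Therefore
$$\mathrm{Ent}_\varepsilon(p_1,\dots,p_n)\le\mathrm{Ent}(C_1,\dots,C_n)=\sum_{k\le n}\mathrm{Ent}(C_k\mid\mathcal R_{k-1}).\tag{16}$$
The function $d_k^{-1/2}$ is convex on each cell, so Jensen's inequality gives $E\,d_k(q_k)^{-1/2}\le\sqrt{8/\varepsilon}$. The $\mathcal R_{k-1}$-measurable variable $q_k-\xi_k$ lies in $C_k$ unless $|\xi_k|\ge d_k(q_k)$. For every $\delta>0$, this exceptional event has probability at most
$$\delta^{-2}E\xi_k^2+\sqrt{8\delta/\varepsilon}.$$
By Fano's inequality, $\mathrm{Ent}(C_k\mid\mathcal R_{k-1})$ is thus small whenever $E\xi_k^2$ is small, uniformly in $k$.

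The terms in (16) are bounded and their sum is not $o(n)$. Hence $\{k:E\xi_k^2\ge c\}$ has positive upper density for some $c>0$. Take $\theta_0$ and $\sigma$ from Lemma 4.5 for this $c$, and an integer $l$ with $\theta^l\ge\theta_0$. The intersection $\mathcal K$ of this set with some residue class modulo $l$ still has positive upper density.

A subsequence of martingale differences is again a martingale difference sequence, so Lemma 4.5 applies to $(t_k,\xi_k)_{k\in\mathcal K}$. The set $\bigcup_{k\in\mathcal K}[t_k,\sigma t_k]$ has positive upper logarithmic density. Thus the limit relation for the treaty fails in logarithmic density in some admissible model. $\Box$

**Proof of Proposition 2.3:** For $z\in\mathcal D$ put $B_t=\mathbf 1\{A(t)\le zt\}$. Then
$$P\{B_t\ne\mathbf 1\{Z_t\le z\}\}\le P\{z<A(1)\le z+1/t\}\to0.$$
So (b) and self-similarity imply (E) for $W=N$, and (a) follows from Proposition 2.1(b).

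Suppose now that (b) fails for some $z$ and $\theta$. Put
$$\xi(t)=B_t-E[B_t\mid B_{t/\theta},B_{t/\theta^2},\dots],$$
using the same measurable function of $(B_t,B_{t/\theta},\dots)$ for every $t$. Positive entropy rate gives $E[\xi(1)B_1]=E\xi(1)^2>0$. By approximation in $L^1$, there is a smooth function $\phi$, supported in some interval $(1/K,K)$, with
$$E\bigl[\xi(1)e^{-A(1)}\phi(A(1))\bigr]>0.\tag{17}$$

Let $\sigma\in(1,\theta)$, to be chosen below, and let $\Delta=(1/K,K)\times(1,\sigma)$. Take a smooth non-zero function $\chi\ge0$, supported in $(1,\sigma)$, with $|\phi'(u)\chi'(v)|\le1$. Define $\psi(\Pi)=\phi'(u)\chi'(v)$ if $(u,v)$ is the only point of $\Pi$ in $\Delta$, and $\psi(\Pi)=0$ if $\Delta$ does not contain exactly one point. Under the Poisson law, $\psi$ has mean zero.

Let $\Theta$ be uniform on $(0,1)$ and independent of $A$, and put $t_k=\theta^{k+\Theta}$ for $k\in\mathbb Z$. The variables $\psi(\Pi_{t_k})$ depend on $\Pi$ only in the disjoint boxes
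$$(t_k/K,Kt_k)\times(1/t_k,\sigma/t_k).$$
Given $(A,\Theta)$, generate $\Pi$ independently on these boxes, with density $1+\xi(t_k)\psi(\Pi_{t_k})$ relative to the Poisson law on the $k$th box. Outside the boxes, use an independent Poisson process. By Lemma 4.3, applied conditionally on $\Theta$, the result is a unit-rate Poisson process. Define the claims by (10).

The law of the set $\{t_k/t:k\in\mathbb Z\}$ does not depend on $t$. Hence neither does the law of $(A(t\,\cdot)/t,\Pi_t)$. Given $(A,\Theta)$, a fixed vertical line almost surely carries no point of $\Pi$. So (11) gives
$$T_t(Z_t)=\tau_t(\Pi_t,A(t)/t)\stackrel d=\tau_t(\Pi,A(1))\to T(A(1))\quad\text{a.s.}$$
If this limit had the law of $R_Z\mathcal X$, then $P\{V_1(A(1))>1\}$ would equal $Ee^{-A(1)}$. We show that it is smaller.

For a rectangle $Q=(0,u]\times(0,v]$, we have under the Poisson law
$$E\bigl[(1+\xi\psi)\mathbf 1\{\text{no point in }Q\cap\Delta\}\bigr]=e^{-|Q\cap\Delta|}\bigl(1-\xi e^{-|\Delta\setminus Q|}\phi(u)\chi(v)\bigr)$$
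for any constant $\xi$, where $|\cdot|$ denotes area. The event $V_1(A(1))>1$ says that $(0,A(1)]\times(0,1]$ contains no point. In the coordinates of $\Pi_{t_k}$, this rectangle is $(0,A(1)/t_k]\times(0,t_k]$. Since $\chi(t_k)=0$ for $k\ne0$, only the box $k=0$ alters the probability. Conditioning on $t_0=v$ and using self-similarity, we obtain
$$Ee^{-A(1)}-P\{V_1(A(1))>1\}=\int_1^\sigma\chi(v)\,E\bigl[\xi(1)e^{-vA(1/v)-D_v}\phi(A(1/v))\bigr]\frac{dv}{v\ln\theta},$$
where $D_v=|\Delta\setminus((0,A(1/v)]\times(0,v])|\le K(\sigma-1)$.

By monotonicity and self-similarity, $A(1/v)\to A(1)$ almost surely as $v\downarrow1$. So, by (17), the expectation under the integral is positive for all $v\in(1,\sigma)$ once $\sigma$ is close to 1. For such $\sigma$ the limit law differs from that of $R_Z\mathcal X$, and (a) fails. $\Box$

**Proof for Example 3:** Let $(\tilde X_n)$ be an independent copy of the claims. For $n>m$, interchange $X_n$ and $\tilde X_n$ whenever both are entrywise at most the last row of $M_{n-1}$. Given the past, this preserves the law of the pair. So we again obtain two independent iid sequences. The first has the original matrices $M_n$. Hence the second, $(X_n')$, is independent of $W=(M_n)_{n\ge1}$.

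By exchangeability, $P\{X_n'\ne X_n\}\le2md/n$. The Cauchy–Schwarz inequality and uniform square integrability give $E|X_{n1}-X_{n1}'|=o(n^{-1/2})$. So the two random walks differ by $o_P(\sqrt t)$, uniformly up to time $t$.

Define $N'$ from $(X_n')$ as $N$ was defined from $(X_n)$. The time spent above zero is a functional that is continuous at almost every Brownian path. By Donsker's theorem, (3) holds and $N(t)-N'(t)=o_P(t)$. Since $N'$ is independent of $W$, we get $p_t(z)\to P\{Z\le z\}$ in probability, which gives (C). $\Box$
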